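# Can any non-adaptive few-copy measurement beat heterodyne in learning many-mode Gaussian states?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterodyne detection learns an $n$-mode bosonic Gaussian state with covariance norm at most $\bar E$ to trace distance $\varepsilon$ from $O(n^3\bar E^2/\varepsilon^2)$ copies. We ask whether non-Gaussian and entangled measurements can do better without adaptivity. Allowing arbitrary POVMs on blocks of $k$ copies, we prove that $n^3\bar E^2/(\mathrm{poly}(k)\,\varepsilon^2)$ copies are necessary when $n\ge 8k+24$, $\bar E\ge\sqrt k$ and $\varepsilon$ is below an absolute constant. For each fixed $k$, heterodyne is therefore optimal in all three parameters throughout this range. Under the same conditions it is also optimal for learning the Wigner distribution, at the rate $n^2\bar E^2/\varepsilon^2$. For all $k\le 2n-3$, with unknown mean and $\bar E$ large in terms of $n$, we prove that $\bar E^{1/(20k)}$ copies are necessary. The main tool is an uncertainty principle: in any state of sufficiently many modes, the distribution of a random quadrature has bounded average Fisher information about added noise.

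## 1 Introduction

The cost of learning a bosonic Gaussian state depends strongly on the measurements available. Chen, Mele, Fanizza, Li, Mann, Huang, Chen and Preskill [CMF+26] proved that heterodyne detection needs $\Omega(n^3\bar E^2/\varepsilon^2)$ copies, matching the upper bound of [BMEM25]. Adaptive Gaussian measurements reduce the energy dependence to nearly nothing [BMEM25]. The authors of [CMF+26] showed that adaptivity is essential for this with single-copy Gaussian measurements, and asked whether non-Gaussian measurements also need it.

Later work gave reasons to think that they might not. One collective non-Gaussian measurement achieves $\Theta(n^2/\varepsilon^2)$ at any energy [CFG+26]. For pure one-mode states, non-adaptive measurements on one or two copies already remove the energy dependence [CGYZ26]. Pan, Zhang, Chen and Preskill [PZCP26] proved that, for $n\ge2$, heterodyne is optimal among non-adaptive single-copy *Gaussian* measurements, and left the non-Gaussian case as a central question. We study the following form of it:

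> *If all measurements are fixed in advance, how much can non-Gaussianity and entanglement across $k$ copies save over heterodyne detection?*

Our results, for $\varepsilon$ below an absolute constant, are as follows (see also Table 1).

1. If $n\ge8k+24$ and $\bar E\ge\sqrt k$, the saving is at most a factor $\mathrm{poly}(k)$. In particular, the non-adaptive single-copy sample complexity over all POVMs is $\Theta(n^3\bar E^2/\varepsilon^2)$ for $n\ge32$ and $\bar E\ge1$. The dependence $\bar E^2/\varepsilon^2$ remains optimal for blocks of nearly $n/8$ copies.
2. Under the same conditions, learning the Wigner distribution in total variation costs $n^2\bar E^2/\varepsilon^2$, up to $\mathrm{poly}(k)$.
3. If the mean is unknown, the cost grows polynomially as $\bar E\to\infty$ for every $k\le2n-3$.
4. The first two results follow from a Fisher-information bound for random quadratures that holds for every quantum state, with no assumption on its energy or Wigner function.

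| Measurements | Range | Copies for trace distance $\varepsilon$ |
|---|---|---|
| Heterodyne | | $\Theta(n^3\bar E^2/\varepsilon^2)$ [BMEM25, CMF+26] |
| Non-adaptive, Gaussian, 1-copy | $n\ge2$ | $\Theta(n^3\bar E^2/\varepsilon^2)$ [PZCP26] |
| Non-adaptive, Gaussian, entangled | | $\Omega(\bar E/\varepsilon^2)$ [CGYZ26] |
| Any POVM, 1-copy | large $n$ | $\Omega(n^3/\varepsilon^2)$ [CMMP26, Rub26a] |
| **Non-adaptive, any POVM, 1-copy** | $n\ge32$, $\bar E\ge1$ | $\Theta(n^3\bar E^2/\varepsilon^2)$, Thm. 2 |
| **Non-adaptive, any POVM, $k$-copy** | $n\ge8k+24$, $\bar E\ge\sqrt k$ | $\ge n^3\bar E^2/(\mathrm{poly}(k)\varepsilon^2)$, Thm. 2 |
| **Non-adaptive, any POVM, $k$-copy** | $k\le2n-3$, unknown mean, large $\bar E$ | $\ge\bar E^{1/(20k)}$, Thm. 3 |

*Table 1. Learning general, possibly mixed, Gaussian states with $\|\Sigma\|_{\rm op}\le\bar E$.*

## 2 Preliminaries

The quadratures $\hat R=(\hat x_1,\dots,\hat x_n,\hat p_1,\dots,\hat p_n)^T$ satisfy $[\hat R_a,\hat R_b]=i\Omega_{ab}$, and the vacuum has covariance $I/2$. We write $\rho(\mu,\Sigma)$ for a Gaussian state. The centered Gaussian density with covariance $T$ is $\gamma_T$, and a scalar in place of a matrix means a multiple of the identity.

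An *$s$-frame*, for $s\le n$, consists of the first $s$ columns of an orthogonal symplectic matrix. It is *random* if that matrix is Haar distributed. On $k$ copies, $\hat R$ denotes the $2n\times k$ matrix whose $i$th column belongs to copy $i$. For any frame $U$, the entries of $U^T\hat R$ commute.

A *non-adaptive $k$-copy scheme* divides its $N$ copies into blocks of size at most $k$ and applies an arbitrary POVM to each block. These POVMs are chosen in advance, possibly with shared classical randomness. Ancillas and feedback within a block are allowed. The scheme must reach accuracy $\varepsilon$ with probability at least $2/3$ on every admissible state.

The letters $c,C$ denote positive absolute constants unless stated otherwise, and $\mathrm{poly}(k)$ means $(2k)^C$.

## 3 Results

### 3.1 An uncertainty principle for random quadratures

Let $\varphi$ be any state, possibly entangled, of $k$ systems with $r$ modes each. Measure the same quadrature $w$ on every system and add independent Gaussian noise of variance $t$. The outcome has density
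$$P^\varphi_{w,t}(y)=\mathrm{Tr}\big[\varphi\,\gamma_t(w^T\hat R-y)\big],\qquad y\in\mathbb R^k .$$
Set $\mathcal J(P)=\int(\Delta P)^2/P$. Since $\partial_tP=\Delta P/2$, the Fisher information about $t$ is $\mathcal J/4$. A state squeezed along $w$ makes this arbitrarily large as $t\to0$. No state can do so on average over $w$.

**Theorem 1 (Bounded Fisher information of a random quadrature).** *Let $r=7k+22$, and let $w$ be uniform on the unit sphere of $\mathbb R^{2r}$. For every state $\varphi$ and every $t>0$,*
$$\mathbb E_w\,\mathcal J(P^\varphi_{w,t})\le\mathrm{poly}(k).$$

*Proof sketch.* Plancherel's theorem and a localization in phase space show that six random commuting quadratures have a smooth joint density. Smoothness alone does not suffice, because $\mathcal J$ has a denominator and quadrature densities can vanish. We therefore project once more, onto a random direction in $\mathbb R^6$.

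The projected density is an integral over a hyperplane. Where it is small, positivity and smoothness force the second derivatives *along* the hyperplane to be small. For a random hyperplane, these control the second derivative *across* it, which cancels the denominator. The full proof is in App. B. ∎

### 3.2 Optimality of heterodyne detection

**Theorem 2 (Lower bound for arbitrary non-adaptive measurements).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $n\ge8k+24$, $\bar E\ge\sqrt k$ and $0<\varepsilon\le\varepsilon_0$. Suppose a non-adaptive $k$-copy scheme learns all zero-mean $n$-mode Gaussian states with $\|\Sigma\|_{\rm op}\le\bar E$ to trace distance $\varepsilon$. Then*
$$N\ge\frac{n^3\bar E^2}{\mathrm{poly}(k)\,\varepsilon^2}.$$
*If it instead learns their Wigner distributions to total variation distance $\varepsilon$, then*
$$N\ge\frac{n^2\bar E^2}{\mathrm{poly}(k)\,\varepsilon^2}.$$
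*Single-copy heterodyne detection attains both bounds up to the factor $\mathrm{poly}(k)$.*

For each fixed $k$, this extends the heterodyne lower bound [CMF+26, Theorem 4] to all non-adaptive $k$-copy measurements. It also shows that the adaptive $\widetilde O(n^2/\varepsilon^2)$ Wigner learner of [CMF+26, Theorem 1] has no non-adaptive counterpart in this range.

*Proof sketch.* The hard states are squeezed along a hidden random frame and are hot in the other modes. The information is carried by weak noise in the squeezed quadratures. We choose the states so that the roles of state and measurement can be exchanged exactly: each outcome probability becomes a quadrature density of a state built from the POVM element. Some of the hot modes randomize the point at which this density is evaluated.

Theorem 1 then bounds the Fisher information about each entry of the noise covariance by $\mathrm{poly}(k)$. Tomography must resolve most entries to precision about $\varepsilon/(n^{3/2}\bar E)$, and Assouad's method finishes the proof. See App. C. ∎

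### 3.3 Blocks of almost $2n$ copies

The Plancherel argument needs more modes than copies. A different argument gives a weaker exponent for larger blocks.

**Theorem 3 (Polynomial energy cost for $k\le2n-3$).** *Let $n\ge2$, $1\le k\le2n-3$ and $\varepsilon\le1/20$, and let $\bar E$ be sufficiently large in terms of $n$. Suppose a non-adaptive $k$-copy scheme learns all $n$-mode states $\rho(\mu,\Sigma)$ with $\|\Sigma\|_{\rm op}\le\bar E$ and $|\mu|^2\le\bar E$ to trace distance $\varepsilon$. Then $N\ge\bar E^{1/(20k)}$.*

*Proof sketch.* Two modes carry the signal. The mean and the other $2n-4$ quadratures give them unknown displacements that vary freely across any $2n-3$ copies. This reduces the problem to showing that a random quadrature of two modes barely detects weak noise. Tests for such noise, averaged over directions, are appreciable only on thin sets. A weighted Fourier restriction estimate [CIW24] shows that no state concentrates on thin sets for most quadrature angles. See App. D. ∎

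## 4 Discussion

### 4.1 Prior works and context of our results

The closest results are [CMF+26, Theorems 4 and 7] and [PZCP26, Theorem 1]. From the former we take two ideas: revealing a hidden squeezing direction after the measurements, and separating states with weak thermal noise by photon counting. The latter hides squeezed modes among vacuum or thermal modes by a random interferometer. Fisher information averaged over the hidden direction is used in [CGYZ26]. These lower bounds all rely on the outcomes being Gaussian, and Theorem 1 is what replaces that assumption here.

The lower bounds for arbitrary few-copy POVMs in [CMMP26, Rub26a] do not grow with energy. Rubin [Rub26b, Theorem 2.11] achieves $O(n^3/\varepsilon^2)$ at any energy using two adaptive rounds and blocks of $4n+6$ copies, which lies outside our model.

Several ingredients are classical. Obtaining smoothness of typical projections by Fourier averaging is standard; see [PS00]. Lemma A.1 is a form of the Arthurs–Kelly measurement [AK65], and Lemma A.2 is a Gaussian instance of steering [HJW93]. The estimate of [CIW24] rests on refined decoupling [GIOW20].

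### 4.2 Open problems

We have not determined whether the factor $\mathrm{poly}(k)$ is needed. The condition $n\ge8k+24$ is not optimized, although some condition is necessary, since one mode can be learned from $O(\bar E\log\bar E/\varepsilon^2)$ copies [CMF+26]. We also do not determine the correct energy exponent where only Theorem 3 applies. Finally, our hard states are mixed, and the theorems make no claim under a purity promise.

## Appendix A. Notation and preliminaries

In the lower bounds we condition on the shared randomness, pad every block to exactly $k$ copies, and bound the number $m\le N$ of blocks. Outcome spaces are standard Borel. Hellinger and total variation distances are increasing limits along a fixed generating sequence of finite partitions. It therefore suffices to bound their averages for POVMs with finitely many outcomes.

### A.1 Known results

**(K1)** For $b\ge0$, Cauchy–Schwarz gives $(\int a)^2/\int b\le\int a^2/b$, with $0/0=0$.

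**(K2)** For a trace-class operator $A$ on $q$ modes, $\int|\mathrm{Tr}(Ae^{i\xi\cdot\hat R})|^2d\xi=(2\pi)^q\|A\|_2^2$.

**(K3)** [Ste57] If $f$ and its derivatives up to order $J$ are integrable and $0<j\le J$, then
$$\|\partial_e^jf\|_1\le2\|f\|_1^{1-j/J}\|\partial_e^Jf\|_1^{j/J}$$
for every unit vector $e$. The case of $\mathbb R^D$ follows from that of $\mathbb R$ by Fubini and Hölder.

**(K4)** [DMR18] The distance $\mathrm{TV}(\gamma_A,\gamma_B)$ is within absolute constant factors of $\min\{1,\|A^{-1/2}BA^{-1/2}-I\|_F\}$.

**(K5)** [CIW24, Theorem 1.2, for the paraboloid] Let
$$\mathcal Eg(y,\sigma)=\int_{|\omega|\le1}e^{i(y\cdot\omega-\sigma|\omega|^2/2)}g(\omega)\,d\omega,\qquad (y,\sigma)\in\mathbb R^{D+1}.$$
For $\delta>0$, $\varrho\ge1$ and any weight $W\ge0$,
$$\int_{B(0,\varrho)}|\mathcal Eg|^2W\le C_{D,\delta}\,\varrho^\delta\sup_{\mathcal T}\Big(\int_{\mathcal T}W^{(D+2)/2}\Big)^{2/(D+2)}\|g\|_2^2 .$$
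The supremum is over tubes of radius $\sqrt\varrho$ and length $\varrho$ parallel to some $(\omega,1)$ with $|\omega|\le1$.

### A.2 Two Gaussian identities

**Lemma A.1 (Localization).** *Let $0<t\le1$. Apply to an arbitrary state a random displacement with law $\gamma_t$. The result is a mixture $\mathbb E_z\varphi_z$, indexed by phase-space points $z$, with the following property. If each $\varphi_z$ is displaced by $-z$, their average is $\rho\big(0,\frac14(t+t^{-1})I\big)$.*

*Proof.* For each quadrature add a vacuum mode. Let $\hat b,\hat\pi$ be the vectors of their positions and momenta, and put $\lambda=\sqrt{2t}$. Define
$$\tilde R=\hat R+\lambda\hat b,\qquad \hat z=\hat R+\tfrac\lambda2\hat b+\lambda^{-1}\Omega\hat\pi .$$
The vector $\tilde R$ is canonical, and its state is the noisy state. Direct computation gives $[\tilde R_a,\hat z_b]=[\hat z_a,\hat z_b]=0$. Measure $\hat z$, and let $\varphi_z$ be the conditional state of $\tilde R$. The recentered average is the state of $\tilde R-\hat z=\frac\lambda2\hat b-\lambda^{-1}\Omega\hat\pi$. This is a centered Gaussian state with covariance $\frac12(\lambda^2/4+\lambda^{-2})I$. ∎

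**Lemma A.2 (Exchanging state and measurement).** *Let $\tau=\rho(0,\nu I)$ with $\nu\ge1$, and put $\bar\nu=\sqrt{\nu^2-1/4}$. For an $s$-frame $U$, a matrix $T>0$ and $y\in\mathbb R^s$,*
$$\tau^{1/2}\gamma_T(U^T\hat R-y)\,\tau^{1/2}=\gamma_{\nu+T}(y)\ \rho\big(\bar\nu U(\nu+T)^{-1}y,\ \nu I-\bar\nu^2U(\nu+T)^{-1}U^T\big).$$

*Proof.* Passive unitaries fix $\tau$, so assume $U^T\hat R=(\hat x_1,\dots,\hat x_s)$. Purify $\tau$ by two-mode squeezed vacua. Each reference position $\hat x_a'$ has variance $\nu$ and covariance $\bar\nu$ with $\hat x_a$. It is uncorrelated with the other system quadratures.

Measure $\hat x'_1,\dots,\hat x'_s$ with added noise $\gamma_T$. Transposition in the Fock basis fixes positions, so the left side is the unnormalized conditional state for outcome $y$. Conditioning the Gaussian Wigner function gives the right side. ∎

We write $\rho_{U,T}$ for the normalized state at $y=0$. Its mean is zero and its covariance has norm $\nu$.

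## Appendix B. The uncertainty principle

Fix $r=7k+22$, $D=6k$ and $J=4k+16$. Let $V=(v_1,\dots,v_6)$ be a random 6-frame on $r$ modes. Let $Q_V$ be the law of $V^T\hat R\in\mathbb R^{6\times k}$ in the state $\varphi$, and put $Q_{V,t}=Q_V*\gamma_t$. All bounds below are uniform in $\varphi$.

### B.1 Six random quadratures have a smooth density

**Lemma B.1.** *The characteristic function of $Q_V$ satisfies*
$$\mathbb E_V\int(1+|\xi|^2)^J|\widehat Q_V(\xi)|^2d\xi\le r^{Cr}.$$

*Proof.* Let $\xi_1,\dots,\xi_6\in\mathbb R^k$ be the rows of $\xi$, so that
$$\widehat Q_V(\xi)=\mathrm{Tr}\Big[\varphi\exp\Big(i\sum_lv_l^T\hat R\,\xi_l\Big)\Big].$$
The region where all rows have length at most $1$ contributes at most $r^{Cr}$. By symmetry it remains to treat the region where $\xi_1=\varrho e$ is the longest row, with $|e|=1$ and $\varrho\ge1$.

Fix $e$, $\xi_2,\dots,\xi_6$ and $v_2,\dots,v_6$. Then $v_1$ is uniform on the unit sphere of the remaining $q=r-5$ modes. The components of $\hat Re$ in these modes form a canonical $q$-mode system, which commutes with the terms $l\ge2$. Taking a partial trace gives
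$$\widehat Q_V(\xi)=\mathrm{Tr}\big[A\,e^{i\varrho\,v_1^T\hat Re}\big],\qquad\|A\|_2\le\|A\|_1\le1,$$
with $A$ independent of $\varrho$ and $v_1$. By (K2) in polar coordinates,
$$\int_0^\infty\varrho^{2q-1}\,\mathbb E_{v_1}|\widehat Q_V(\xi)|^2d\varrho\le2^{q-1}(q-1)!\,.$$

On the shell $\Lambda\le\varrho<2\Lambda$, the other rows range over a volume at most $(4\Lambda)^{5k}$, and $d\xi_1=\varrho^{k-1}d\varrho\,de$. The shell therefore contributes at most $r^{Cr}\Lambda^{2J+6k-2q}=r^{Cr}\Lambda^{-2}$. Sum over $\Lambda=1,2,4,\dots$. ∎

**Lemma B.2.** *For all $t>0$ and all multi-indices with $|\alpha|\le15$, we have $\mathbb E_V\|\partial^\alpha Q_{V,t}\|_1\le\mathrm{poly}(k)$.*

*Proof.* We use the Hermite identity $\int(\partial^\alpha\gamma_t)^2/\gamma_t=\alpha!\,t^{-|\alpha|}$. It settles the case $t\ge1$, so let $t\le1$.

*Step 1: a bound that depends on $t$.* Let $|\alpha|\le J$. Lemma A.1 gives $Q_{V,2t}=\mathbb E_z[Q^z_V*\gamma_t]$, where $Q_V^z$ is the law in the state $\varphi_z$. This decomposition does not depend on $V$. Let $B_z$ be the ball about $V^Tz$ of radius $\varrho$, where $\varrho^2=8Jt^{-1}\log(e/t)$.

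Inside the ball, Cauchy–Schwarz and Lemma B.1 for $\varphi_z$ give
$$\mathbb E_V\|\partial^\alpha(Q_V^z*\gamma_t)\|_{L^1(B_z)}\le(2\varrho)^{D/2}r^{Cr}.$$
For the outside, take $Y\sim Q^z_V$ and an independent $\eta\sim\gamma_t$. Averaged over $z$, the vector $Y+\eta-V^Tz$ is a centered isotropic Gaussian with variance at most $2/t$ per coordinate. Hence
$$\Pr[Y+\eta\notin B_z]\le2^{D/2}e^{-t\varrho^2/8}\le2^{D/2}t^J.$$
By Cauchy–Schwarz, the outside contributes at most
$$\mathbb E\Big[\tfrac{|\partial^\alpha\gamma_t|}{\gamma_t}(\eta)\,\mathbf 1\{Y+\eta\notin B_z\}\Big]\le2^{D/4}\sqrt{\alpha!}\,.$$
Since $\log(e/t)^{D/4}\le r^{Cr}t^{-1/4}$, we conclude that
$$\mathbb E_V\|\partial^\alpha Q_{V,t}\|_1\le r^{Cr}t^{-(6k+1)/4}\qquad(|\alpha|\le J,\ 0<t\le1).\tag{1}$$

*Step 2: removing the dependence on $t$.* Put $J'=k+14$ and $p=\lceil(3k+1)/2\rceil$, so that $J'+2p\le J$. For $|\alpha|=J'$, Taylor's formula and the heat equation give
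$$\partial^\alpha Q_{V,t}=\sum_{l<p}\frac{(t-1)^l}{2^l\,l!}\,\partial^\alpha\Delta^lQ_{V,1}+\int_1^t\frac{(t-t')^{p-1}}{2^p(p-1)!}\,\partial^\alpha\Delta^pQ_{V,t'}\,dt'.$$
In the integral $|t-t'|\le t'$, and $p-1-(6k+1)/4\ge-3/4$. Thus (1) yields $\mathbb E_V\|\partial^\alpha Q_{V,t}\|_1\le r^{Cr}$ uniformly in $t$. Expanding in coordinates gives a bound of the same form for $\partial_e^{J'}$, for any unit vector $e$.

*Step 3: interpolation.* We have $\|Q_{V,t}\|_1=1$, $J'\ge15$ and $r/J'\le7$. For $j\le15$, (K3) and Jensen's inequality give
$$\mathbb E_V\|\partial_e^jQ_{V,t}\|_1\le2r^{Crj/J'}\le\mathrm{poly}(k).$$
Mixed derivatives follow by polarization. ∎

### B.2 A random projection controls the denominator

**Lemma B.3.** *Let $f\ge0$ be smooth on $\mathbb R^6$, and let $f_\theta(b)=\int_{\theta\cdot y=b}f$. For $\theta$ uniform on the unit sphere,*
$$\mathbb E_\theta\int\frac{(f_\theta'')^2}{f_\theta}\,db\le C\sum_{|\alpha|\le15}\|\partial^\alpha f\|_1.$$

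*Proof.* The left side is homogeneous of degree one in $f$, and it is subadditive by (K1). Apply a smooth partition of unity and the embedding $W^{15,1}(\mathbb R^6)\subset C^9$. It then suffices to bound the left side by a constant when $f$ is supported in a unit ball $B$ and $\|f\|_{C^9}\le1$.

Let $H=\{\theta\cdot y=b\}$ and $p=f_\theta(b)$. Positivity gives $p=\|f\|_{L^1(H)}$. On the five-dimensional disc in $H$ of radius $\varrho$ about a point $y$, the function $f$ differs from its degree-8 Taylor polynomial by at most $C\varrho^9$. Equivalence of norms on these polynomials gives
$$\varrho^2\,\big\|\mathrm{Hess}f(y)|_{\theta^\perp}\big\|\le C(\varrho^{-5}p+\varrho^9).$$
Take $\varrho=p^{1/14}$, or let $\varrho\to0$ if $p=0$. The restricted Hessian then has norm at most $C\sqrt p$ throughout $H$.

Define $K(y,\theta)=\|\mathrm{Hess}f(y)\|\big/\|\mathrm{Hess}f(y)|_{\theta^\perp}\|$, with operator norms and with $K=0$ where the Hessian vanishes. Since $f_\theta''(b)=\int_H\partial_\theta^2f$, we get $|f_\theta''(b)|\le C\sqrt p\int_{H\cap B}K$. Cauchy–Schwarz gives
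$$\int\frac{(f_\theta'')^2}{f_\theta}\,db\le C\int_BK(y,\theta)^2dy.$$

It remains to bound $\mathbb E_\theta K^2$ for a fixed symmetric matrix $S$ of norm one. Generate $\theta^\perp$ as the span of five independent uniform points $z_1,\dots,z_5$ of the centered unit ball. If $K>1/a$, then $|z_l^TSz_l|\le a$ for all $l$.

Consider a line parallel to an eigenvector of $S$ with eigenvalue $\pm1$. On it the quadratic form is $\pm x^2+\text{const}$, so its absolute value is at most $a$ on a set of length at most $2\sqrt{2a}$. Each of the five events thus has probability at most $C\sqrt a$. Hence $\Pr[K>1/a]\le Ca^{5/2}$, and $\mathbb E_\theta K^2\le C$. ∎

*Proof of Theorem 1.* Take $w=V\theta$, which is uniform on the sphere. Then $P=P^\varphi_{w,t}$ is the density of $\theta^TY$, where $Y=(y_1,\dots,y_k)\sim Q_{V,t}$. We have
$$\mathcal J(P)\le k\sum_i\int(\partial_i^2P)^2/P.$$
By (K1), the $i$th integral can only increase if we keep the other columns $y_l$ in full instead of projecting them. Fix those columns, apply Lemma B.3 to $Q_{V,t}$ as a function of $y_i$, and integrate over them. The average of the $i$th integral over $\theta$ is then at most $C\sum_\alpha\|\partial^\alpha Q_{V,t}\|_1$, summed over derivatives in $y_i$ of order at most 15. Lemma B.2 completes the proof. ∎

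## Appendix C. Optimality of heterodyne detection

Put $\nu=\bar E$, $r=7k+22$, $h=k+2$ and $s=n-r-h+1$. The hypothesis $n\ge8k+24$ gives $s\ge n/(8k+24)\ge1$. We use the states $\rho_{U,T}$, where $U$ is a random $s$-frame.

### C.1 Fisher information of one block

Fix a POVM $\{M_j\}$ on $k$ copies. Let $p_j=\mathrm{Tr}[M_j\rho_{U,T}^{\otimes k}]$. For a symmetric matrix $B$, let $\partial_B$ be the derivative in $T$ along $B$, and set $\mathcal I_{U,T}(B)=\sum_j(\partial_Bp_j)^2/p_j$.

**Lemma C.1.** *If $0<T\le2/\nu$ and $v$ is a unit vector, then $\mathbb E_U\,\mathcal I_{U,T}(vv^T)\le\mathrm{poly}(k)$.*

*Proof.* For orthogonal $O$ we have $\rho_{U,T}=\rho_{UO,O^TTO}$, so assume $v=e_1$. Define $\varphi_j=(\tau^{\otimes k})^{1/2}M_j(\tau^{\otimes k})^{1/2}$, so that $\sum_j\varphi_j=\tau^{\otimes k}$. By Lemma A.2,
$$p_j=\frac{q_j}{\gamma_{\nu+T}(0)^k},\qquad q_j=\mathrm{Tr}\big[\varphi_j\,\gamma_T^{\otimes k}(U^T\hat R)\big].$$
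The Fisher information is the variance of $\partial\log q_j$, where $\partial=\partial/\partial T_{11}$. Therefore
$$\mathcal I_{U,T}(e_1e_1^T)\le\gamma_{\nu+T}(0)^{-k}\sum_j(\partial q_j)^2/q_j.\tag{2}$$

*Sampling the first column.* Write $U=(u,U')$. Given $U'$, the vector $u$ is uniform on the unit sphere of the other $r+h$ modes. To sample it, choose a Haar-random basis of these modes and split it into a group $\mathsf A$ of $h$ modes and a group $\mathsf B$ of $r$ modes. Then set
$$u^T\hat R=\alpha\,a^T\hat x_{\mathsf A}+\beta\,w^T\hat R_{\mathsf B},\qquad\alpha^2=\tfrac k{k+1},\quad\beta^2=\tfrac1{k+1},$$
where $a\in\mathbb R^h$ and $w\in\mathbb R^{2r}$ are independent uniform unit vectors. Condition on $U'$ and on the basis.

*Conditioning on commuting quadratures.* Let $T'$ be the lower right $(s-1)\times(s-1)$ block of $T$. Factor
$$\gamma_T(y_1,y')=\gamma_{T'}(y')\,\gamma_t(y_1-\ell^Ty'),$$
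where $t>0$ is the Schur complement of $T'$. Varying $T_{11}$ changes only $t$, at unit rate.

Measure $X=\hat x_{\mathsf A}\in\mathbb R^{h\times k}$ and $Y=U'^T\hat R$ in $\varphi_j$. This gives a finite measure $\mu_j$ on pairs $(X,Y)$ and conditional states $\varphi_{j,X,Y}$ of the $k$ groups $\mathsf B$. None of these depends on $a$ or $w$. With $P=P^{\varphi_{j,X,Y}}_{w,\,t/\beta^2}$,
$$q_j=\int\gamma_{T'}^{\otimes k}(Y)\,\beta^{-k}P(b)\,d\mu_j,\qquad b=\frac{\ell^TY-\alpha a^TX}\beta .$$
The heat equation and (K1) give
$$\frac{(\partial q_j)^2}{q_j}\le\frac1{4\beta^4}\int\gamma_{T'}^{\otimes k}(Y)\,\beta^{-k}\,\frac{(\Delta P)^2}P(b)\,d\mu_j.\tag{3}$$

*Averaging.* Since $h=k+2$, the projection of $a$ onto a $k$-dimensional subspace is uniform in the unit ball. For almost every $X$, the vector $\alpha a^TX$ is therefore uniform on a centered ellipsoid. Let $\chi(X)$ be its density there.

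The density of $b$ is at most $\beta^k\chi(X)$. Averaging over $a$ thus bounds the factor $\beta^{-k}(\Delta P)^2(b)/P(b)$ in (3) by $\chi(X)\mathcal J(P)$. By Theorem 1, averaging over $w$ bounds this by $\mathrm{poly}(k)\chi(X)$.

Under $\sum_j\mu_j$, the entries of $X$ and $Y$ are independent with law $\gamma_\nu$. In particular $\alpha a^TX$ has law $\gamma_{\alpha^2\nu}$, and its density at zero gives $\mathbb E\chi(X)=(2\pi\alpha^2\nu)^{-k/2}$. Also $\mathbb E\gamma_{T'}^{\otimes k}(Y)=\gamma_{\nu+T'}(0)^k$. The average of (2) is therefore at most $\mathrm{poly}(k)$ times
$$\alpha^{-k}\left(\frac{\det(\nu+T)}{\nu\det(\nu+T')}\right)^{k/2}\le\Big(1+\frac1k\Big)^{k/2}\Big(1+\frac2{\nu^2}\Big)^{k/2}\le e^{3/2},$$
where the last step uses $\nu^2\ge k$. ∎

### C.2 The ensemble

Let $Z$ be a uniformly random symmetric $s\times s$ sign matrix. It has $d=s(s+1)/2$ free entries. By the standard bound $\mathbb E\|Z\|_{\rm op}\le C\sqrt s$, the set $\mathcal G=\{Z:\|Z\|_{\rm op}\le C_0\sqrt s\}$ has probability at least $0.99$ for a suitable $C_0$. For $Z\in\mathcal G$ put
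$$T_Z=\frac\lambda\nu(I+\delta Z),\qquad(\lambda,\delta)=\begin{cases}(1/s,\ C_1\varepsilon/\sqrt s)&\text{for trace distance},\\(1,\ C_1\varepsilon/s)&\text{for Wigner distance}.\end{cases}$$
We choose $C_1$ large and then $\varepsilon_0$ small. In particular, $\lambda/(2\nu)\le T_Z\le3\lambda/(2\nu)$.

**Lemma C.2.** *If $Z,Z'\in\mathcal G$ differ in at least $d/100$ free entries, then for every $U$ the states $\rho_{U,T_Z}$ and $\rho_{U,T_{Z'}}$ are more than $2\varepsilon$ apart in the relevant distance.*

*Proof.* Undo the frame, and rescale the first $s$ positions by $\sqrt{2\nu}$ with a squeezing unitary. The other modes factor out in a fixed thermal state. The first $s$ modes have covariance
$$(\tfrac12I+G)\oplus\tfrac12I,\qquad G=2\bar\nu^2T_Z(\nu+T_Z)^{-1},\qquad0\le G\le3\lambda .$$
Define $G'$ from $Z'$ in the same way. The resolvent identity gives
$$G-G'=2\bar\nu^2\nu\,(\nu+T_{Z'})^{-1}(T_Z-T_{Z'})(\nu+T_Z)^{-1}.$$
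Since $\nu\ge1$, it follows that $\|G-G'\|\ge\lambda\delta\|Z-Z'\|/5$ in both the trace and Frobenius norms. Moreover,
$$\|Z-Z'\|_F\ge cs,\qquad\|Z-Z'\|_1\ge\frac{\|Z-Z'\|_F^2}{2C_0\sqrt s}\ge cs^{3/2}.$$

In the Wigner case, (K4) gives a distance of at least $c\min\{1,C_1\varepsilon\}$.

In the trace case, $\|G-G'\|_1\ge cC_1\varepsilon$. Swap the labels if necessary so that the positive part of $G-G'$ carries at least half of its trace norm. Let $G_+\ge G'_+$ be the compressions of $G,G'$ to the support of that positive part. The probabilities of finding no photon in the corresponding modes are $\det(I+G_+)^{-1/2}$ and $\det(I+G'_+)^{-1/2}$. Both are at least $e^{-3/2}$, because $\mathrm{Tr}\,G,\mathrm{Tr}\,G'\le3$. Also,
$$\log\det(I+G_+)-\log\det(I+G_+')\ge\tfrac14\mathrm{Tr}(G_+-G'_+)\ge\tfrac18\|G-G'\|_1 .$$
The two probabilities therefore differ by at least $cC_1\varepsilon$. Our choice of $C_1$ and $\varepsilon_0$ proves both cases. ∎

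### C.3 Proof of Theorem 2

*Lower bounds.* Let $Z,Z'\in\mathcal G$ differ in one free entry. Then $T_Z-T_{Z'}$ has rank at most two, with nonzero eigenvalues of modulus $2\lambda\delta/\nu$. For one block, the squared Hellinger distance $\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2$ is at most a quarter of the average of $\mathcal I_{U,T}(T_Z-T_{Z'})$ along the segment from $T_Z$ to $T_{Z'}$. Since $\sqrt{\mathcal I}$ is a seminorm, Lemma C.1 bounds its mean over $U$ by $\mathrm{poly}(k)(\lambda\delta/\nu)^2$.

By non-adaptivity, the blocks are independent given $U$ and $Z$. Squared Hellinger distance is subadditive on products and dominates $\mathrm{TV}^2$. The complete measurement records thus satisfy
$$(\mathbb E_U\mathrm{TV})^2\le m\cdot\mathrm{poly}(k)\,(\lambda\delta/\nu)^2.$$

Suppose the right side is at most $1/100$. We apply Assouad's method [Yu97]. Draw $Z$ from the whole cube, use any fixed state if $Z\notin\mathcal G$, and reveal $U$ after the measurements. Any estimate of a given entry of $Z$ is wrong with probability at least $\frac12(1-0.02-0.1)=0.44$.

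On the other hand, decode the learner's output to the nearest state with a label in $\mathcal G$. If $Z\in\mathcal G$ and learning succeeds, Lemma C.2 shows that fewer than $d/100$ entries are wrong. The expected fraction of wrong entries is at most $0.01+\frac13+0.01<0.44$, a contradiction. Hence
$$N\ge m\ge\frac{\nu^2}{\mathrm{poly}(k)\,\lambda^2\delta^2}.$$
Substituting the two choices of $(\lambda,\delta)$ and $s\ge n/(8k+24)$ gives both lower bounds.

*Upper bounds.* The trace-distance bound for heterodyne is due to [BMEM25]; see also [PZCP26, Theorem 4]. For the Wigner distribution, heterodyne samples have covariance $\Sigma+I/2$. From $O(n^2\bar E^2/\varepsilon^2)$ samples, the empirical mean and covariance have Euclidean and Frobenius errors $O(\varepsilon/\bar E)$ after whitening by $\Sigma+I/2$.

The uncertainty relation gives $\Sigma\ge I/(4\bar E)$, so $\Sigma+I/2\le(1+2\bar E)\Sigma$. The errors are therefore $O(\varepsilon)$ after whitening by $\Sigma$. Subtract $I/2$ from the empirical covariance and apply (K4). The error in the mean adds $O(\varepsilon)$ to the total variation distance. ∎

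## Appendix D. Blocks of almost $2n$ copies

In this appendix, constants may depend on the dimensions and on an arbitrarily small $\delta>0$. Let $L\ge2$ be a large parameter.

### D.1 Quadrature distributions avoid thin sets

**Lemma D.1.** *Let $f_\sigma:\mathbb R^D\to[0,1]$, for $\sigma\in[0,1]$, be a jointly measurable family of $CL$-Lipschitz functions. Suppose $\int f_\sigma^{(D+2)/2}\le\eta$ on every unit cube. Then every $D$-mode state $\varphi$ satisfies*
$$\int_0^1\mathrm{Tr}[\varphi f_\sigma(\hat x+\sigma\hat p)]\,d\sigma\le C\big(L^\delta\eta^{2/(D+2)}+L^{-1}\big).$$

*Proof.* A random displacement of variance $L^{-4}$ changes the left side by at most $C/L$. Decompose the noisy state by Lemma A.1 and recenter each component. Recentering translates each $f_\sigma$, which preserves the hypotheses. The recentered components have average second moment $\langle|\hat R|^2\rangle\le CL^4$. By linearity it suffices to prove, for a pure state $\psi$ with second moment $M$, the bound
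$$CL^\delta\eta^{2/(D+2)}+CM/\Lambda^2,\qquad\Lambda=L^3 .$$

Set $\tilde f_\sigma=f_\sigma\mathbf 1\{|y|\le\Lambda\}$ and $\psi_0=\mathbf 1\{|\hat p|\le\Lambda\}\psi$. By Markov's inequality, the quantity to be bounded is at most
$$CM/\Lambda^2+2\int_0^1\!\!\int\tilde f_\sigma(y)\,\big|e^{-i\sigma|\hat p|^2/2}\psi_0(y)\big|^2dy\,d\sigma .$$
Put $g(\omega)=\Lambda^{D/2}\widehat\psi_0(\Lambda\omega)$, so that $\|g\|_2\le1$. Put $W(y,\sigma)=\tilde f_{\sigma/\Lambda^2}(y/\Lambda)$ for $0\le\sigma\le\Lambda^2$, and $W=0$ otherwise. The double integral equals $(2\pi)^{-D}\Lambda^{-2}\int|\mathcal Eg|^2W$, and $W$ is supported in $B(0,2\Lambda^2)$.

Apply (K5) with $\varrho=2\Lambda^2$. Each slice of a tube at fixed $\sigma$ is covered by $C$ cubes of side $\Lambda$. Hence $\int_{\mathcal T}W^{(D+2)/2}\le C\eta\Lambda^{D+2}$, and the double integral is at most $C\Lambda^{2\delta}\eta^{2/(D+2)}$. Rescale $\delta$. ∎

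On two modes, define a random unit vector $u$ by
$$u^T\hat R=\frac{\theta^T(\hat x+\sigma\hat p)}{\sqrt{1+\sigma^2}},$$
where $\theta$ is uniform on the unit circle and $\sigma$ is independent and uniform on $[0,1]$.

**Lemma D.2.** *Let $t=L^{-2}$. Every state $\varphi$ of $k$ two-mode systems satisfies*
$$\mathbb E_u\mathrm{TV}(P^\varphi_{u,t},P^\varphi_{u,2t})\le CL^{\delta-1/(k+1)}.$$

*Proof.* Let $F_u$ be the sign of the difference of the two densities, and put $G_u=\frac12F_u*(\gamma_t-\gamma_{2t})$. The distance equals $\mathrm{Tr}[\varphi\,G_u(u^T\hat R)]$. The function $G_u$ is bounded by $1$ and is $CL$-Lipschitz. For $Y\in\mathbb R^{2\times k}$ define
$$f_\sigma(Y)=\Big|\mathbb E_\theta\,G_u\big(\theta^TY/\sqrt{1+\sigma^2}\big)\Big|.$$
The average distance is at most $\int_0^1\mathrm{Tr}[\varphi f_\sigma(\hat x+\sigma\hat p)]d\sigma$.

Let $Y$ be a standard Gaussian matrix with an arbitrary center, and let $\theta,\theta'$ make an angle $\vartheta$. Given $\theta'^TY$, the vector $\theta^TY/\sqrt{1+\sigma^2}$ is Gaussian with covariance $vI$, where $v\ge\frac12\sin^2\vartheta$. Also,
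$$\|G_u*\gamma_v\|_\infty\le\mathrm{TV}(\gamma_{v+t},\gamma_{v+2t})\le C\min\{1,t/v\}.$$
Expanding the square gives
$$\mathbb E_Yf_\sigma(Y)^2\le C\int_0^\pi\min\{1,t/\sin^2\vartheta\}\,d\vartheta\le C/L.$$
Thus $\int f_\sigma^{k+1}\le\int f_\sigma^2\le C/L$ on every unit cube. Apply Lemma D.1 with $D=2k$. ∎

### D.2 Proof of Theorem 3

*The two hypotheses.* Put $\nu=L^2$, $t=L^{-2}$ and $\kappa=\bar\nu/(\nu+t)\le1$. The hidden parameters are the vector $u$ above and a standard Gaussian matrix $H\in\mathbb R^{4\times(2n-3)}$. Under hypothesis $e\in\{0,1\}$, each copy is prepared independently as follows.

1. Draw a standard Gaussian $g\in\mathbb R^{2n-4}$. Put $n-2$ modes in the coherent state with mean $L^{9/2}g$.
2. Set $b=0$ if $e=0$, and draw $b\sim\gamma_t$ if $e=1$.
3. Put the other two modes in $\rho_{u,t}$, displaced by $L^3H\binom g1+\kappa bu$.

Averaging over $g$ and $b$ gives a Gaussian state. With probability at least $1/2$ we have $\|H\|\le C$. On this event $\|\Sigma\|_{\rm op}$ and $|\mu|^2$ are at most $C_2L^9$ for some $C_2=C_2(n)$. Choose $L$ so that $C_2L^9=\bar E$.

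On the same event the hypotheses are well separated. Heterodyne the first $n-2$ modes to obtain $\hat g$, an estimate of $g$ with error covariance $L^{-9}I$. Measure $u^T\hat R$ on the other two modes and subtract $L^3u^TH\binom{\hat g}1$. The result is a centered Gaussian with variance $(\frac54+e+o(1))t$.

Centered Gaussians with variance ratio $9/5$ have total variation distance above $0.13$. For large $L$, the two states are therefore more than $2\varepsilon$ apart. A learner's complete records must then satisfy
$$\mathbb E_{u,H}\mathrm{TV}\ge1/6.\tag{4}$$

*One block.* Condition on the $(2n-3)\times k$ matrix $\Gamma$ with columns $\binom{g_i}1$. The block's POVM induces a POVM on the $k$ two-mode systems that depends only on $\Gamma$. The matrix $H$ enters only through the displacement $\zeta=L^3H\Gamma$. Its rows are independent centered Gaussians with covariance $L^6\Gamma^T\Gamma$. It therefore suffices to compare the joint laws of $\zeta$ and the outcome $j$ under the two hypotheses.

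The least singular value of $\Gamma$ satisfies
$$\Pr[s_{\min}(\Gamma)<1/L]\le C/L.\tag{5}$$
Indeed, on this event some column lies within $\sqrt k/L$ of the span of the others. Since $k\le2n-3$, that span has a unit normal $(a,a_0)$ independent of the column in question. Finally, $\Pr[|a\cdot g+a_0|<\eta]\le C\eta$ uniformly over unit vectors $(a,a_0)$.

Let $b\in\mathbb R^k$ now collect the block's values from step 2. Modify the experiment by setting
$$\zeta=\zeta'+\kappa u(y-b)^T,$$
where $\zeta'$ has the original law of $\zeta$, and $y\sim\gamma_{\nu+t}$ on $\mathbb R^k$ is independent. Given $y$ and $b$, this changes the law of $\zeta$ by at most $|y-b|/(L^3s_{\min}(\Gamma))$ in total variation. Since $\mathbb E|y-b|\le CL$, (5) bounds the average error by $C/L$.

In the modified experiment, system $i$ is $\rho_{u,t}$ displaced by $\zeta'_i+\kappa y_iu$. Condition on $\zeta'$ and absorb that displacement into the POVM. By Lemma A.2, the pair $(j,y)$ has density $\pi_jP^{\varphi_j}_{u,t}(y)$, where the probabilities $\pi_j$ and states $\varphi_j$ depend on neither $u$ nor $e$.

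The vector $b$ is independent of $(j,y)$. Hence $(j,y-b)$ has density $\pi_jP^{\varphi_j}_{u,(1+e)t}$. Given $u$ and $\zeta'$, this pair determines $(j,\zeta)$ by the same rule under both hypotheses. Lemma D.2 therefore bounds the average total variation distance for one block by $CL^{\delta-1/(k+1)}+C/L$.

*All blocks.* The blocks are independent given $(u,H,e)$, and total variation is subadditive on products. By (4),
$$N\ge m\ge cL^{1/(k+1)-\delta}.$$
Since $\bar E=C_2L^9$ and $9(k+1)\le18k$, a small enough $\delta$ gives $N\ge\bar E^{1/(20k)}$ for all sufficiently large $\bar E$. ∎
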